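# Empirical Bayes Confidence Rectangles for Normal Means with Unequal, Unknown Variances

Claude

*Autonomous unpublished manuscript*

Simultaneous confidence intervals are constructed for $p$ independent normal means, each with its own unknown variance estimated on $n-1$ degrees of freedom. The intervals shrink both means and variances, and have joint coverage at least $1-\alpha$ for every $p$ and all parameter values. Their size is studied for fixed $n$ and $p\to\infty$, under priors in which the standard deviations have a power tail of index $\nu_0$ and a fraction $p^{-\beta}$ of the standardized means are drawn from a fixed, two-sided, light-tailed law, the rest being zero. If $\beta<n/(2n+\nu_0)$, all but a vanishing fraction of the intervals agree asymptotically with the Bayes intervals. Above this threshold no confidence procedure can match the Bayes intervals. The best possible length of a typical interval is then $p^{1/(2n+\nu_0)+o(1)}$, and it is attained. A weaker optimality property is proved for all priors under which the standardized mean and the log variance have exponential tails. The construction is finite, but is not practical to compute.

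KEY WORDS: Simultaneous confidence intervals; Stein estimation; Unequal variances; Compound decisions.

## 1. INTRODUCTION

An experimenter who estimates many means from a few replications each will seldom believe that the variances are all equal. Empirical Bayes methods are the standard remedy, but their confidence statements are usually averages over a prior distribution. It is natural to ask how much of their advantage survives if coverage must hold at every value of the parameters.

Casella and Hwang (1983) took up this question for a common variance. They derived a confidence sphere by an empirical Bayes argument and judged it by volume and frequentist coverage. They singled out simultaneous intervals as a principal application, contrasted their criterion with that of Morris (1983), and left open the case of unequal, unknown variances. This paper treats simultaneous intervals in that case. For a standard family of priors it determines when the frequentist criterion costs more than the Bayesian one.

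We observe independent variables
$$X_j\sim N(\theta_j,\sigma_j^2),\qquad U_j\sim\sigma_j^2\chi^2_\nu,\qquad j=1,\dots,p. \tag{1.1}$$
The integer $\nu\ge1$ and the level $\alpha\in(0,\frac12]$ are fixed. We write $n=\nu+1$, which in a one-way layout is the number of replications. A *$1-\alpha$ confidence rectangle* is a product of $p$ closed intervals that covers $(\theta_1,\dots,\theta_p)$ with probability at least $1-\alpha$, whatever the means and variances. The usual one (Šidák 1967) has sides
$$X_j\pm t_\nu(\gamma_0)(U_j/\nu)^{1/2},\qquad \gamma_0=1-(1-\alpha)^{1/p}, \tag{1.2}$$
where $t_\nu(\gamma)$ is the upper $\gamma$ point of $|t_\nu|$. Their length is of order $p^{1/\nu}$. With three replications, $\alpha=.05$ and $p=10{,}000$, they extend about 440 estimated standard errors on each side.

A prior on the variances gives the much shorter moderated $t$ intervals of Cox (1975) and Smyth (2004). Hwang, Qiu and Zhao (2009) shrink the means as well, and give numerical evidence of coverage in Morris's sense; see also the review by Casella and Hwang (2012).

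Frequentist guarantees are known for related problems. Ignatiadis and Sen (2025) obtain asymptotic control of the false discovery rate with fixed variances, and Ignatiadis and Roquain (2026) treat its control in finite samples. Yu and Hoff (2018) construct adaptive intervals with exact marginal coverage. Armstrong, Kolesár and Plagborg-Møller (2022) and Barber and Samworth (2025) work with error probabilities averaged over the coordinates. Westfall, Kropf and Finos (2004) control the familywise error of tests by weighting with sums of squares. Su (2026) finds optimal widths of simultaneous intervals when the number of replications grows. To our knowledge, the attainable size of a confidence rectangle in (1.1), with $\nu$ fixed, has not been determined. The difficulty is that each interval depends on a posterior quantile of order $1/p$, which must be certified from only $p$ observations.

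We construct one rectangle $C^E$, which uses no knowledge of the prior and has confidence coefficient at least $1-\alpha$ for every $p$ (Theorem 3.1). Its size is evaluated under the priors described in the abstract, which form Model M of Section 4. Table 1 summarizes the results.

**Table 1. Length of a Typical Interval Under Model M, Written as $p^{e+o(1)}$, with $\beta^*=n/(2n+\nu_0)$**

| Procedure | Exponent $e$ |
|---|---|
| Usual rectangle (1.2) | $1/(n-1)$ |
| Any translation equivariant confidence rectangle | at least $1/(n-1+\nu_0)$ |
| Bayes rectangle and $C^E$, for $\beta<\beta^*$ | $(1-\beta)/(n+\nu_0)$ |
| Best confidence rectangle and $C^E$, for $\beta\ge\beta^*$ | $1/(2n+\nu_0)$ |

Below $\beta^*$ the agreement with the Bayes intervals includes the constant (Theorem 4.1). For the conjugate prior, the ratio of the effective radius of $C^E$ to that of the smallest Bayes rectangle tends to one (Corollary 4.1). Above $\beta^*$ the frequentist requirement costs a power of $p$ (Theorem 4.2). In both ranges, shrinking the means gains a power of $p$ over anything that can be done by shrinking the variances alone.

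Section 2 contains preliminaries, and Section 3 establishes the coverage of a class of rectangles. Section 4 selects $C^E$ from this class, proves the results on size, and gives an optimality theorem for general priors with exponential tails. Section 5 contains comments, including a simple rule in closed form, and Section 6 discusses limitations. Four lemmas are proved in the Appendix.

## 2. PRELIMINARIES

Write $Y=(X,U)$, $\eta=(\theta,\sigma)$ and $|y|=(x^2+u)^{1/2}$. We may regard $X$ as the first coordinate of an $N_n(\theta e_1,\sigma^2I)$ vector and $U$ as the sum of squares of the others. Let $\lambda$ be the corresponding image of $(2\pi)^{-n/2}$ times Lebesgue measure on $R^n$. It is a constant multiple of $u^{\nu/2-1}dx\,du$. The density of $Y$ with respect to $\lambda$ is
$$k(y|\eta)=\sigma^{-n}\exp\{-[(x-\theta)^2+u]/2\sigma^2\}\le Ku^{-n/2}. \tag{2.1}$$
Here and below $K$ is a positive constant that does not depend on $p$ and may change from line to line. A beta$(\nu/2,1/2)$ variable is stochastically larger than a beta$(\nu/2,1)$ variable, so
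$$P_\eta(|X-\theta|>a\sqrt U)\le(1+a^2)^{-\nu/2}\le a^{-\nu}. \tag{2.2}$$

For a prior $\Pi$ on $\eta$, let $m_\Pi=\int k(\cdot|\eta)\,d\Pi$ be the marginal density and $P_\Pi$ the marginal law. The *Bayes rectangle* $C^B$ is the product of the equal-tailed posterior intervals for $\theta_j$ given $Y_j$, each at level $1-\gamma_0$. If the $\eta_j$ are a sample from $\Pi$, its posterior probability is at least $1-\alpha$. It need not be a confidence rectangle.

We compare priors by the Hellinger distance between their marginals,
$$H^2(\Pi',\Pi)=\tfrac12\int(\sqrt{m_{\Pi'}}-\sqrt{m_\Pi})^2d\lambda=1-\int\sqrt{m_{\Pi'}m_\Pi}\,d\lambda .$$
Recall that $H$ satisfies the triangle inequality, that $H^2$ is convex in each argument, and that $H^2\le\frac12\|m_{\Pi'}-m_\Pi\|_1$. The laws of samples of size $p$ from the two marginals differ by at most $(2p)^{1/2}H$ in total variation. The inequality $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$ and the Cauchy–Schwarz inequality give, for every set $E$,
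$$\int_E|m_{\Pi'}-m_\Pi|\,d\lambda\le2H^2+3H\,P_\Pi(E)^{1/2}. \tag{2.3}$$

The following form of the testing lemma of Le Cam (1973) and Birgé (1983) is proved for completeness.

**Lemma 2.1:** Let $f$ be a positive density and $\mathcal A$ a nonempty convex set of positive densities with $\int\sqrt{ff'}\le1-s^2$ for all $f'\in\mathcal A$. Then there is a function $\psi>0$ such that
$$\int\psi^{-1}f\le1-s^2,\qquad \int\psi f'\le1-s^2\quad\text{for all }f'\in\mathcal A .$$

**Proof:** Let $\mathcal D$ be the closure in $L^2(f)$ of the set of functions $v$ with $0\le v\le(f'/f)^{1/2}$ for some $f'\in\mathcal A$. It is closed, bounded and convex, and hence weakly compact. Let $v$ maximize $\int vf$ over $\mathcal D$. Then $\int vf\le1-s^2$.

For $f'\in\mathcal A$ and $0<t\le1$, the function $v_t=[(1-t)v^2+tf'/f]^{1/2}$ belongs to $\mathcal D$, so $\int t^{-1}(v_t-v)f\le0$. As $t\downarrow0$, the quotient $t^{-1}(v_t-v)$ increases to $(f'/f-v^2)/(2v)$, which is $+\infty$ where $v=0$. By monotone convergence, $v>0$ almost everywhere and $\int f'/v\le\int vf$. Take $\psi=1/v$. ||

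## 3. COVERAGE PROBABILITIES OF A CLASS OF RECTANGLES

Two familiar ideas underlie the construction. Error probabilities summed over the coordinates are Bayes error probabilities for the empirical distribution of the parameters (Robbins 1951). Also, an unknown nuisance quantity may be replaced by its least favorable value in a confidence set (Berger and Boos 1994; for mixing distributions, Ignatiadis and Wager 2022).

Fix an integer $L\ge2$, a finite family $\mathcal E$ of disjoint *cells* of positive $\lambda$-measure, and a finite list of priors $\Gamma_1,\dots,\Gamma_N$. Put
$$\delta=\frac{\alpha}{2L},\qquad r=\log\frac{2N|\mathcal E|}{\delta},\qquad s=(r/p)^{1/2},\qquad A=L^{1/\nu},\qquad B=(p/\delta)^{1/\nu},$$
and define $\gamma\in(0,1)$ by
$$(1-1/L)^{Lp\gamma}=1-\alpha+2\delta. \tag{3.1}$$
For a prior $\Pi$ and a cell $E$, let
$$b_\Pi(E)=\inf\{\mu:\Pi(\theta>\mu\mid Y\in E)\le\gamma/2\},\qquad \bar b(\Pi,E,s)=\sup\{b_{\Pi'}(E):H(\Pi',\Pi)\le s\}.$$
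The supremum is over all priors within distance $s$, with no other restriction.

Each pair $(i,E)$ proposes the upper limit $\mu=\bar b(\Gamma_i,E,s)$. If $\mu$ is finite, the priors for which this limit is too small, that is, those with $b_{\Pi'}(E)>\mu$, are the ones satisfying
$$\int[I(\theta>\mu)-\gamma/2]\,P_\eta(E)\,d\Pi'>0 .$$
They form a convex set, and each is at distance greater than $s$ from $\Gamma_i$. Apply Lemma 2.1 to their marginals, with $f=m_{\Gamma_i}$, to obtain a function $\psi$. We *accept* the proposal if $\prod_j\psi(Y_j)\ge1$. An infinite proposal is always accepted.

Let $\hat b(E)$ be the smallest accepted proposal for $E$, or $\infty$ if there is none. If $Y_j\in E$, the upper endpoint of the $j$th interval is
$$\min\Big\{X_j+B\sqrt{U_j},\ \max\{X_j+A\sqrt{U_j},\ \hat b(E)\}\Big\}. \tag{3.2}$$
If $Y_j$ lies in no cell, we use $X_j+B\sqrt{U_j}$. Lower endpoints are defined symmetrically. Every statement below about upper limits includes the corresponding one about lower limits.

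**Lemma 3.1:** i) If the $Y_j$ are independent and the average of their densities is $m_\Pi$, then with probability at least $1-\delta$, $\hat b(E)\ge b_\Pi(E)$ for all $E$.

ii) If the $Y_j$ are a sample from $m_\Pi$, and $\|m_\Pi-m_{\Gamma_i}\|_1\le\Delta\le1/p$ for some $i$, then with probability at least $1-\delta-p\Delta$, $\hat b(E)\le\bar b(\Pi,E,2s)$ for all $E$.

**Proof:** Consider a proposal smaller than $b_\Pi(E)$. By Markov's inequality and the inequality of the arithmetic and geometric means, it is accepted with probability at most
$$\prod_j\mathrm E\,\psi(Y_j)\le\Big(\int\psi\,m_\Pi\,d\lambda\Big)^p\le(1-s^2)^p\le e^{-r}.$$
There are $2N|\mathcal E|$ upper and lower proposals, which proves i).

For a sample from $m_{\Gamma_i}$, Markov's inequality applied to $\prod_j\psi^{-1}(Y_j)$ shows that each proposal made by $\Gamma_i$ is rejected with probability at most $e^{-r}$. So all are accepted with probability at least $1-\delta$. Sampling from $m_\Pi$ changes this probability by at most $p\Delta$. Finally, $r>1$ gives $H(\Pi,\Gamma_i)\le s$, and therefore $\bar b(\Gamma_i,E,s)\le\bar b(\Pi,E,2s)$. ||

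**Theorem 3.1:** For every $p$, and every choice of $L$, the cells and the list, (3.2) defines a $1-\alpha$ confidence rectangle in the model (1.1).

**Proof:** Fix $\eta_1,\dots,\eta_p$, and let $\Pi$ be their empirical distribution. For $y\in E$, let $I^\circ(y)$ be the interval with upper endpoint $\max\{x+A\sqrt u,\,b_\Pi(E)\}$ and the corresponding lower endpoint. Outside the cells let $I^\circ(y)=R$.

Put $e_j=P[\theta_j\notin I^\circ(Y_j)]$. By (2.2), $e_j\le1/L$. The average of the $e_j$ is the probability that $\theta\notin I^\circ(Y)$ when $\eta\sim\Pi$, and conditioning on the cell shows that this is at most $\gamma$. The function $I^\circ$ is not random, so the $p$ errors are independent. By the concavity of $\log(1-e)$,
$$P[\theta_j\in I^\circ(Y_j)\text{ for all }j]=\prod_j(1-e_j)\ge(1-1/L)^{L\sum e_j}\ge1-\alpha+2\delta .$$
Replacing $b_\Pi$ by $\hat b$ loses at most $\delta$, by Lemma 3.1 i). Truncating at $X_j\pm B\sqrt{U_j}$ loses at most $pB^{-\nu}=\delta$, by (2.2). ||

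## 4. AN EMPIRICAL BAYES CONFIDENCE RECTANGLE

We now choose the cells and the list. Let $L=2+\lceil(\log p)^2\rceil$. In the coordinates $(x/\sqrt u,\ \log\sqrt u)$, divide the square $[-L,L)^2$ into $4L^{10}$ square cells of side $L^{-4}$. Conditioning on such a cell is almost the same as conditioning on $Y$.

**Lemma 4.1:** If $y\in E$, then $\lambda(E)$ lies between $K^{-1}L^{-8}u^{n/2}$ and $KL^{-8}u^{n/2}$. For every $\eta$, each of the two numbers $P_\eta(E)$ and $\lambda(E)k(y|\eta)$ is at most $e^{K/L}$ times the other, plus $Ke^{-L^2/4}$.

**Lemma 4.2:** There is a list of at most $\exp(KL^6)$ priors $\Gamma_i$ such that every prior $\Pi$ on
$$\Theta_L=\{\eta:|\theta|\le L\sigma,\ |\log\sigma|\le L\}$$
satisfies $\|m_\Pi-m_{\Gamma_i}\|_1\le p^{-2}$ for some $i$.

Both lemmas are proved in the Appendix. Let $C^E$ be the rectangle (3.2) with these choices. Then $r\le KL^6$ and $\gamma/\gamma_0\to1$.

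To evaluate size, we take the $\eta_j$ to be a sample from a prior $\Pi$. The prior may depend on $p$, subject to
$$\sup_p\int\exp\{c(|\theta|/\sigma+|\log\sigma|)\}\,d\Pi<\infty\quad\text{for some }c>0. \tag{4.1}$$
Under this condition the complement of $\Theta_L$ has probability $o(1/p)$. By Lemmas 3.1 and 4.2, with probability tending to one,
$$b_\Pi(E)\le\hat b(E)\le\bar b(\Pi,E,2s)\quad\text{for all cells }E. \tag{4.2}$$
The question is therefore how far an extreme posterior quantile can move within a Hellinger ball of radius $p^{-1/2+o(1)}$. We answer it for the following family.

**Model M.** The standard deviation $\sigma$ has a fixed density $g$. For some $\nu_0>0$, the function $\sigma^{\nu_0+1}g(\sigma)$ is bounded and tends to $g_0>0$ as $\sigma\to\infty$. Also $\mathrm E\sigma^{-c}<\infty$ for some $c>0$. The ratio $\theta/\sigma$ is independent of $\sigma$. It is distributed as $\xi$ with probability $\omega=p^{-\beta}$ and is zero otherwise. The law of $\xi$ is fixed, has $\mathrm Ee^{c|\xi|}<\infty$ for some $c>0$, and gives positive probability to both signs. We allow $0\le\beta\le\infty$, where $\beta=\infty$ means that all the means are zero.

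Model M satisfies (4.1). With $\beta=0$ it includes the conjugate normal–inverse gamma prior. Since $\xi$ may have an atom at zero, it also includes the two-group prior of Lönnstedt and Speed (2002) and Smyth (2004). Put
$$d=n+\nu_0,\qquad \beta^*=\frac n{2n+\nu_0},\qquad D_\pm=\frac{g_0}{d}\,\mathrm E\big[\xi_\pm^{\,d}e^{-\xi^2/2}\big],$$
where $\xi_\pm$ are the positive and negative parts of $\xi$. Uniformly in $\omega\in[0,1]$,
$$m_\Pi(y)\ge K^{-1}(1+|y|)^{-d},\qquad P_\Pi(|Y|>w)\le Kw^{-\nu_0}. \tag{4.3}$$
For the first bound, restrict $\sigma$ to $[a,2a]$, where $a$ is a large multiple of $1+|y|$. For the second, note that $|Y|/\sigma$ is independent of $\sigma$ and has moments of all orders.

The next two lemmas, proved in the Appendix, control the posterior tails of every prior near $\Pi$. No assumption is made on the form of that prior.

**Lemma 4.3:** Let $\Pi$ follow Model M, let $\Pi'$ be any prior, and write $H=H(\Pi',\Pi)$. For $w>0$,
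$$J(w):=\int_{|\theta|+\sigma\ge w}\min(\theta^2/\sigma^2,1)\,d\Pi'\le K\big(\omega w^{-\nu_0}+H^2+Hw^{-\nu_0/2}\big).$$
If $|x|\le w/2$, then $\int_{|\theta|>w}k(y|\eta)\,d\Pi'\le Kw^{-n}J(w)$.

**Lemma 4.4:** Let $\Pi$ follow Model M with $\beta<\infty$. Let $\Pi'$, $w$ and $y$ vary with $p$ so that
$$H(\Pi',\Pi)\le2s,\qquad w\to\infty,\qquad |y|/w\to0,\qquad s^2w^{\nu_0}/\omega^2\to0 .$$
Then
$$\int_{\theta>w}k(y|\eta)\,d\Pi'=(1+o(1))\,D_+\,\omega\,w^{-d}.$$

The reason behind Lemma 4.4 is as follows. A mean of size $w$ can produce an ordinary observation if its standard deviation is also of size $w$, but it does so with probability only of order $w^{-n}$. If there are enough such parameters to threaten coverage, about $w^n$ of them produce large observations. These reveal their distribution, provided that they stand out from the fluctuations of the other coordinates with large variance.

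**Theorem 4.1:** Assume Model M with $\beta<\beta^*$, and put
$$w_\pm(y)=\Big[\frac{2D_\pm\,\omega}{\gamma_0\,m_\Pi(y)}\Big]^{1/d}.$$
There is a sequence $\epsilon_p\to0$ such that, apart from $O_P(p/(\log p)^2)$ indices $j$, the endpoints of the $j$th side of $C^E$ are within a factor $1\pm\epsilon_p$ of $-w_-(Y_j)$ and $w_+(Y_j)$. The same is true of the Bayes rectangle $C^B$.

**Proof:** Fix a small $\zeta>0$. Call $y$ *regular* if it lies in a cell, $u\ge p^{-\zeta}$ and $|y|\le p^\zeta$. We have $P_\Pi(|X|\ge L\sqrt U)\le K/L$, and the other requirements fail with probability at most a negative power of $p$. So the number of irregular $Y_j$ is $O_P(p/L)$.

Let $y$ be regular, with cell $E$, and write $w=w_+(y)$. By (2.1) and (4.3),
$$K^{-1}p^{(1-\beta)/d-\zeta}\le w\le Kp^{(1-\beta)/d+\zeta}.$$
The inequality $\beta<\beta^*$ is equivalent to $\nu_0(1-\beta)/d<1-2\beta$. Also $d>\nu$ and $s^2=p^{-1+o(1)}$. Hence, if $\zeta$ is small enough, uniformly over regular $y$,
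$$\frac{s^2w^{\nu_0}}{\omega^2}\to0,\qquad \frac{A|y|}{w}\to0,\qquad \frac{B\sqrt u}{w}\to\infty . \tag{4.4}$$
By Lemma 4.1 and (4.3) we may also assume that $P_\Pi(E)\ge p^{-1/2}$.

Let $H(\Pi',\Pi)\le2s$. By (2.3) and Lemma 4.1,
$$P_{\Pi'}(E)=(1+o(1))P_\Pi(E)=(1+o(1))\lambda(E)m_\Pi(y).$$
Lemma 4.4 holds along arbitrary sequences, so it holds uniformly in $\Pi'$, in regular $y$, and over the points of $E$. Integrating it over $E$ gives, for each fixed $a>0$,
$$\Pi'(\theta>aw\mid Y\in E)=(1+o(1))\frac{D_+\,\omega\,(aw)^{-d}}{m_\Pi(y)}=(1+o(1))\,a^{-d}\gamma/2 .$$
Taking $a$ on either side of one shows that $b_{\Pi'}(E)/w\to1$ uniformly. On the event (4.2), the same is true of $\hat b(E)/w$, and by (4.4) the endpoint (3.2) equals $\hat b(E)$ for large $p$.

Lemma 4.4 with $\Pi'=\Pi$ gives $\Pi(\theta>aw\mid Y=y)=(1+o(1))a^{-d}\gamma_0/2$, which proves the statement about $C^B$. Lower endpoints are symmetric. ||

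For the conjugate prior the comparison can be made in terms of volume. As in Casella and Hwang (1983), the $p$th root of a ratio of volumes is called the ratio of the effective radii.

**Corollary 4.1:** Let $\theta|\sigma\sim N(0,\tau^2\sigma^2)$ and $u_0/\sigma^2\sim\chi^2_{\nu_0}$, for any fixed positive $\tau$, $u_0$ and $\nu_0$. Then $C^B$ has the least volume among rectangles with posterior probability at least $1-\alpha$, and
$$[\operatorname{Vol}(C^E)/\operatorname{Vol}(C^B)]^{1/p}\to1\quad\text{in probability}.$$

**Proof:** Let $M=\tau^2/(1+\tau^2)$. Given the data, the $\theta_j$ are independent and distributed as $MX_j+R_jt_d$, where $R_j^2=M[u_0+U_j+(1-M)X_j^2]/d$. A rectangle with half-lengths $R_je^{v_j}$ has posterior probability at most $\prod_jP(\log|t_d|\le v_j)$. The variable $\log|t_d|$ has a log-concave density, and hence a log-concave distribution function. For given $\sum v_j$ the product is therefore largest when the $v_j$ are equal. This proves the first claim.

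The sides of $C^E$ have lengths between $2\sqrt{U_j}$ and $2B\sqrt{U_j}$, and $\max_j(|\log U_j|+|\log R_j|)=O_P(\log p)$. Thus the exceptional indices in Theorem 4.1 contribute $O_P(p/\log p)$ to the logarithm of the ratio of volumes. The others contribute $o(p)$. ||

When the nonzero means are sparser, the Bayes intervals continue to shrink, but confidence intervals cannot follow them.

**Theorem 4.2:** Assume Model M, and put $\rho_p=p^{1/(2n+\nu_0)}$.

i) If $\beta\ge\beta^*$, the fraction of the sides of $C^E$ that are longer than $\rho_p(\log p)^3$ tends to zero in probability.

ii) Let $\beta$ be arbitrary, $w_p=o(\rho_p)$ and $\phi>0$. Every sequence of $1-\alpha$ confidence rectangles, even one designed with knowledge of $\Pi$, satisfies
$$\limsup_{p\to\infty}P(\text{at least }\phi p\text{ sides are shorter than }w_p)\le\alpha .$$

**Proof:** The laws $P_\Pi$ are tight, so we may confine attention to the $Y_j$ in a fixed compact subset $\mathcal Y$ of $\{u>0\}$.

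i) Put $w=\rho_p(\log p)^3/2$. Let $E$ meet $\mathcal Y$ and let $H(\Pi',\Pi)\le2s$. By (4.3), (2.3) and Lemma 4.1, $P_{\Pi'}(E)\ge\lambda(E)/K$ for large $p$. Lemma 4.3 then gives
$$\Pi'(|\theta|>w\mid Y\in E)\le K\big(\omega w^{-d}+s^2w^{-n}+sw^{-n-\nu_0/2}\big).$$
The first term is $o(1/p)$ because $\beta^*+d/(2n+\nu_0)=1$. The other two are $o(1/p)$ because $s\le Kp^{-1/2}(\log p)^6$ and $3(n+\nu_0/2)>6$. Since $p\gamma$ has a positive limit, the upper and lower limits of every such $\Pi'$ lie in $[-w,w]$ for large $p$. Now use (4.2) and $A=o(w)$.

ii) We may assume that $w=w_p\ge1$. Choose $M_p\to\infty$ so slowly that $M_p^2w^{2n+\nu_0}/p\to0$, and put $\epsilon=M_pw^n/p$. Let $\Pi'$ give weight $1-\epsilon$ to $\Pi$ and weight $\epsilon/2$ to each of the points $\eta_\pm=(\pm w,w)$. By (4.3),
$$\int\frac{k(y|\eta_\pm)^2}{m_\Pi(y)}\,d\lambda\le Kw^{-2n}\int_{R^n}e^{-|z\mp we_1|^2/w^2}(1+|z|)^d\,dz\le Kw^{\nu_0}.$$
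Hence $pH^2(\Pi',\Pi)\le Kp\epsilon^2w^{\nu_0}\to0$, and the laws of the data under the two priors differ by $o(1)$ in total variation.

Under $\Pi'$, the $\theta_j$ are independent given the data. If $Y_j\in\mathcal Y$, then by (2.1) each of the values $\pm w$ has posterior probability at least $\epsilon w^{-n}/K=M_p/(Kp)$. An interval shorter than $w$ omits one of them.

Let $F$ be the event that at least $\phi p/2$ indices have $Y_j\in\mathcal Y$ and a side shorter than $w$. On $F$, the posterior probability of coverage is at most $\exp\{-\phi M_p/(2K)\}$, which tends to zero. The rectangle covers with probability at least $1-\alpha$ under $\Pi'$. So $F$ has probability at most $\alpha+o(1)$ under $\Pi'$, and therefore under $\Pi$. The result follows on choosing $\mathcal Y$ with $P_\Pi(\mathcal Y)\ge1-\phi/4$ for all $p$. ||

Lemma 4.3 with $\Pi'=\Pi$ shows that a typical side of $C^B$ has length $O_P(1+(p\omega)^{1/d})$. For $\beta>\beta^*$ this is smaller than $\rho_p$ by a power of $p$. The threshold in Theorem 4.1 is thus a property of the problem, and no other construction can raise it.

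The rectangle $C^E$ was not designed for Model M. The next theorem shows that, under any prior satisfying (4.1), nearly all of its sides are contained in those of any competitor whose error probability is smaller by a power of $\log p$.

**Theorem 4.3:** Let the $\eta_j$ be a sample from a prior $\Pi$ satisfying (4.1). Let $C'$ be any rectangle, possibly designed with knowledge of $\Pi$, whose confidence coefficient is at least $1-(\log p)^{-60}$. Then the fraction of indices $j$ for which the $j$th side of $C^E$ is contained in that of $C'$ tends to one in probability.

**Proof:** Call a cell *heavy* if $P_\Pi(E)\ge L^{-11}$. The other cells have total probability at most $4/L$. By (4.1), the probability of falling in no cell tends to zero. So only $o_P(p)$ observations lie outside the heavy cells.

For a heavy cell put
$$b(E)=\max\Big\{\bar b(\Pi,E,2s),\ \sup_{y\in E}(x+A\sqrt u)\Big\}.$$
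On the event (4.2), this bounds the upper endpoint of $C^E$ for every $Y_j\in E$. Choose any finite numbers $\mu(E)<b(E)$. We claim that for large $p$ there are priors $\Pi_E$ with
$$H^2(\Pi_E,\Pi)\le\frac{4r}p,\qquad \int_{\theta>\mu(E)}P_\eta(E)\,d\Pi_E\ge\frac1{KpL^{11}}. \tag{4.5}$$

If $\mu(E)<\bar b(\Pi,E,2s)$, take a prior within distance $2s$ of $\Pi$ whose upper limit exceeds $\mu(E)$. The integral then exceeds $\gamma P_{\Pi_E}(E)/2$, and $P_{\Pi_E}(E)\ge P_\Pi(E)/2$ by (2.3).

Otherwise, fix $y\in E$ and mix $\Pi$ with a point mass of weight $1/p$ at $\eta=(x+3A\sqrt u,\ A\sqrt u)$. Its mean exceeds $\mu(E)$. By Lemma 4.1, $P_\eta(E)\ge L^{-8}A^{-n}/K\ge L^{-10}/K$. This proves the claim.

Let $\Pi^*$ give weight $1-L^{-7}$ to $\Pi$ and divide the rest equally among the $\Pi_E$. By convexity, $pH^2(\Pi^*,\Pi)\le4rL^{-7}\to0$. Each $\Pi_E$ has weight at least $L^{-17}/4$. Apply Lemma 4.1 to the numerator and denominator of the posterior probability, and use (4.5). This gives
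$$\Pi^*(\theta>\mu(E)\mid Y=y)\ge\frac1{KpL^{28}},\qquad y\in E .$$

Let $F$ be the event that, for at least $p/L$ indices, $Y_j$ lies in a heavy cell $E$ and the upper endpoint of $C'$ is at most $\mu(E)$. On $F$, the posterior probability under $\Pi^*$ that $C'$ fails to cover is at least $1/(KL^{29})$. So $F$ has probability at most $KL^{29}(\log p)^{-60}=o(1)$ under $\Pi^*$, and hence probability $o(1)$ under $\Pi$. The bounds are uniform in the numbers $\mu(E)$, so we may let them increase to $b(E)$. Lower endpoints are treated in the same way. ||

## 5. COMMENTS AND GENERALIZATIONS

The gains in Section 4 cannot be obtained from the variances alone. A translation equivariant rectangle has sides $X_j+I_j$, where the interval $I_j$ depends only on $U_1,\dots,U_p$. Under Model M, the errors $X_j-\theta_j$ are independent, symmetric and unimodal given these variables. Restricting $\sigma$ to $[w,2w]$ shows that
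$$P(|X-\theta|>w\mid U=u)\ge w^{-\nu-\nu_0}/K$$
for large $w$ and for $u$ in a compact subset of $(0,\infty)$. If a fixed fraction of the sides with such $U_j$ have length $o(p^{1/(\nu+\nu_0)})$, the conditional coverage probability therefore tends to zero. So Theorem 4.2 ii) holds for equivariant rectangles with $\rho_p$ replaced by $p^{1/(\nu+\nu_0)}$. This is the second line of Table 1, and it is the order of the moderated $t$ intervals.

One may want an assurance that no interval is ever longer than a standard one. The Bonferroni $t$ rectangle has coverage $(1-\alpha/p)^p$, which is at least $1-\alpha+\alpha^2/4$ for $p\ge2$. Intersect it with $C^E$ constructed at level $\alpha^2/4$. The result is a $1-\alpha$ confidence rectangle that is contained in the Bonferroni rectangle for every sample. Theorems 4.2 i) and 4.3 remain true for it, and the lengths in Theorem 4.1 increase by at most a constant factor.

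The principle that large variances reveal themselves in other coordinates also gives a rule that can be computed by hand. It is related in spirit to the weighting of Westfall, Kropf and Finos (2004).

**Theorem 5.1:** In the model (1.1) with $\nu\ge2$ and $p\ge2$, the intervals
$$X_j\pm\Big[\max_{i\ne j}U_i+t_\nu^2(\alpha)\,U_j/\nu\Big]^{1/2} \tag{5.1}$$
form a $1-\alpha$ confidence rectangle.

**Proof:** The form of the $\chi_1^2$ density gives $P(\chi^2_1>a+b)\le e^{-a/2}P(\chi_1^2>b)$ for $a,b\ge0$. Since $\nu\ge2$, we also have $e^{-a/2}\le P(\chi^2_\nu>a)$. Condition on $V=\max_{i\ne j}U_i$. The $j$th interval fails with probability at most
$$e^{-V/2\sigma_j^2}\,\alpha\le\alpha\,P(U_j>V\mid V).$$
Exactly one $U_j$ exceeds all the others, so the expected number of failures is at most $\alpha$. ||

The $t$ point in (5.1) carries no correction for multiplicity. Take $\nu=2$, $\alpha=.05$ and $p=10{,}000$, and suppose that the variances happen to equal a common $\sigma^2$. The mean squared half-length of (5.1) is then $\sigma^2[2\sum_{i<p}i^{-1}+t_2^2(.05)]$, whose square root is $6.17\sigma$. The corresponding figure is $442\sigma$ for (1.2), and $4.56\sigma$ for the usual intervals with $\sigma$ known.

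## 6. REMARKS

With unequal, unknown variances, the relation between the empirical Bayes and frequentist criteria for simultaneous intervals depends on the prior. Under Model M the two lead asymptotically to the same intervals when $\beta<\beta^*$. When $\beta>\beta^*$ they differ by a power of $p$, because a few large means can be hidden among the coordinates with large variance.

The results have several limitations. The coverage statements hold for every $p$, but they use normality and the independence of the coordinates. The statements about the size of $C^E$ are asymptotic and take the parameters to be a sample from a prior. Except for Corollary 4.1, they leave out a vanishing fraction of the coordinates. That fraction includes the coordinates with very large $t$ statistics, for which $C^E$ uses only a Bonferroni-type interval.

The logarithmic factors in Theorems 4.2 and 4.3 have not been optimized, and Theorem 4.3 says little when the best lengths are themselves logarithmic. Finally, the list in Lemma 4.2 is far too long to enumerate. A tractable rectangle with the properties of $C^E$ remains to be found.

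## APPENDIX: PROOFS OF THE LEMMAS OF SECTION 4

**Proof of Lemma 4.1:** In the coordinates defining the cells, $\lambda$ has density proportional to $u^{n/2}$. This gives the first claim.

Let $y,y'\in E$. The points $(x,\sqrt u)$ and $(x',\sqrt{u'})$ are at distance at most $KL^{-3}\min(\sqrt u,\sqrt{u'})$. Put $Q=[(x-\theta)^2+u]^{1/2}/\sigma$, and define $Q'$ likewise. Since $Q'\ge\sqrt{u'}/\sigma$, we have $|Q-Q'|\le KL^{-3}Q'$.

If $Q'\le L$, then $|Q^2-Q'^2|\le K/L$. If $Q'>L$, then
$$k(y'|\eta)\le(u')^{-n/2}(Q')^ne^{-Q'^2/2}\le Ke^{-L^2/4}/\lambda(E).$$
In either case $k(y'|\eta)\le e^{K/L}k(y|\eta)+Ke^{-L^2/4}/\lambda(E)$. Integrating over $y'$ gives one inequality, and integrating over $y$ gives the other. ||

**Proof of Lemma 4.2:** We use polynomial approximation, as is usual for normal mixtures (see Zhang 2009). Put $\Delta=e^{-2L}\le p^{-2}$. Let $\eta\in\Theta_L$ with $e^i\le\sigma\le e^{i+1}$, where $i$ is an integer in $[-L,L)$.

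For a suitable constant $K_1$, the set $S_i=\{|y|\le K_1Le^i\}$ has $P_\eta$-probability at least $1-\Delta/16$. On $S_i$ the exponent $v=(|y|^2-2\theta x+\theta^2)/2\sigma^2$ lies in $[0,KL^2]$. Replace $e^{-v}$ by its Taylor polynomial of degree $q=\lceil K_2L^2\rceil$. For large $K_2$ the error is at most $(ev/(q+1))^{q+1}\le e^{-q}$. Since $\sigma^{-n}\lambda(S_i)\le KL^n$, we can choose $K_2$ so that the resulting $L^1$ error on $S_i$ is at most $\Delta/16$.

Thus every $k(\cdot|\eta)$, and hence every mixture over $\Theta_L$, is within $\Delta/8$ of the span of the functions $I_{S_i}x^a|y|^{2b}$ with $a+b\le q$. This space has dimension at most $KL^5$.

Take a maximal family of mixtures whose mutual $L^1$ distances exceed $\Delta$. Their approximants lie in the ball of radius 2 in this space and are $3\Delta/4$ apart. Comparing volumes bounds their number by $(K/\Delta)^{KL^5}\le\exp(KL^6)$. By maximality, this family is the required list. ||

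**Proof of Lemma 4.3:** Define
$$h_w(y)=I(|y|>w)\,\big(x^2/|y|^2-1/n\big).$$
Given $|Y|=R$, the direction $z$ of the underlying normal vector has density proportional to $e^{az_1}$ on the unit sphere, where $a=R\theta/\sigma^2$. So the law of $z_1^2$ is its law under the uniform distribution, reweighted by $\cosh(az_1)$. This family has monotone likelihood ratio in $|a|$.

It follows that $\kappa(a)=\mathrm E_az_1^2-1/n$ is increasing in $|a|$ and vanishes at zero. As $a\to0$, $\kappa(a)/a^2\to\frac12\operatorname{Var}_0(z_1^2)$, which is positive because $n\ge2$. Hence $\kappa(a)\ge\min(a^2,1)/K$. In particular $\mathrm E_\eta h_w\ge0$ for all $\eta$, with equality when $\theta=0$.

With probability at least $1-\Phi(1)$ we have $|Y|>|\theta|+\sigma$, and then $|a|\ge|\theta|/\sigma$. Therefore
$$\mathrm E_\eta h_w\ge\min(\theta^2/\sigma^2,1)/K\qquad\text{whenever }|\theta|+\sigma\ge w,$$
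and so $J(w)\le K\,\mathrm E_{\Pi'}h_w$.

Since $|h_w|\le I(|y|>w)$, (2.3) and (4.3) give
$$\mathrm E_{\Pi'}h_w\le \mathrm E_\Pi h_w+K(H^2+Hw^{-\nu_0/2}).$$
Only the component of weight $\omega$ contributes to $\mathrm E_\Pi h_w$. By (4.3) applied to that component, $\mathrm E_\Pi h_w\le K\omega w^{-\nu_0}$. This proves the first claim.

If $|\theta|>w\ge2|x|$, then
$$k(y|\eta)\le w^{-n}|\theta/\sigma|^ne^{-\theta^2/8\sigma^2}\le Kw^{-n}\min(\theta^2/\sigma^2,1),$$
again because $n\ge2$. This proves the second. ||

**Proof of Lemma 4.4:** Let $M_p$ be $w^{\nu_0}/\omega$ times the law of $\eta/w$ under $\Pi'$, and define $M_p^0$ in the same way from $\Pi$. Let $M_\infty$ be the measure under which $\sigma$ has density $g_0\sigma^{-\nu_0-1}$ and $\theta/\sigma$ is independently distributed as $\xi$. Write $\bar y=(x/w,u/w^2)$. We must show that
$$\int_{\theta>1}k(\bar y|\eta)\,dM_p\to\int_{\theta>1}\sigma^{-n}e^{-\theta^2/2\sigma^2}dM_\infty. \tag{A.1}$$
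The right side equals $D_+$, as is seen by integrating over $\sigma>1/\xi$ for $\xi>0$.

Use the coordinates $x$ and $t=x^2+u$ on the open convex set $\Omega=\{t>x^2\}$. In them,
$$k(x,t|\eta)=\sigma^{-n}e^{-\theta^2/2\sigma^2}\exp\{x\theta/\sigma^2-t/2\sigma^2\}.$$
Let $m_p=\int k\,dM_p$ and $m_p^0=\int k\,dM_p^0$. By (2.3) and (4.3), the integral of $|m_p-m_p^0|$ over a fixed compact subset of $\Omega$ is at most
$$K\,\frac{w^{\nu_0}}{\omega}\,\big(s^2+sw^{-\nu_0/2}\big)\to0 . \tag{A.2}$$

Differentiating twice in $x$, with $t$ fixed, removes the mass at $\theta=0$ and preserves positivity:
$$\ell_p:=\partial_x^2m_p=\int\theta^2\sigma^{-4}k\,dM_p .$$
Define $\ell_p^0$ and $\ell_\infty$ by the same integral against $M_p^0$ and $M_\infty$. The function $w^{\nu_0+1}g(w\sigma)$ is at most $K\sigma^{-\nu_0-1}$ and converges to $g_0\sigma^{-\nu_0-1}$. So $\ell_p^0\to\ell_\infty$ boundedly on compact subsets of $\Omega$, by dominated convergence. By (A.2), $\ell_p\to\ell_\infty$ in the sense of distributions.

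The functions $\ell_p$ are nonnegative and convex. Each is at most its average over a small ball centered at the point of evaluation, so they are locally uniformly bounded, and hence locally uniformly Lipschitz. It follows that $\ell_p\to\ell_\infty$ pointwise on $\Omega$.

Let $k_0(\eta)$ be the value of $k$ at $(x,t)=(1,\frac32)$. Let $Q_p$ be the probability measure proportional to $\theta^2\sigma^{-4}k_0\,dM_p$, and define $Q_\infty$ likewise. Under $Q_p$, the vector $(\theta/\sigma^2,\,-1/2\sigma^2)$ has moment generating function
$$(a,b)\mapsto\ell_p(1+a,\tfrac32+b)/\ell_p(1,\tfrac32).$$
In a neighborhood of the origin this converges to the corresponding function for $Q_\infty$. Convergence of moment generating functions near the origin implies weak convergence (Curtiss 1942, with the Cramér–Wold device). So $Q_p\to Q_\infty$ weakly.

Let $(\bar x,\bar t)\to(0,0)$ be the coordinates of $\bar y$, and fix $T\ge1$. Then
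$$\int_{\theta>1,\ \sigma\le T}k(\bar y|\eta)\,dM_p=\ell_p(1,\tfrac32)\int_{\theta>1,\ \sigma\le T}\frac{\sigma^4}{\theta^2}\exp\Big\{\frac{2(\bar x-1)\theta+\frac32-\bar t}{2\sigma^2}\Big\}dQ_p .$$
Once $\bar x\le\frac14$, the exponent is negative on the range of integration, so the integrand is at most $T^4$. The integrand converges locally uniformly, and the lines $\theta=1$ and $\sigma=T$ are $Q_\infty$-null. Hence (A.1) holds with both integrals restricted to $\sigma\le T$.

If $\theta>1$ and $\sigma>T$, then $k\le\sigma^{-2}\le\min(\theta^2/\sigma^2,1)$. By Lemma 4.3 and (A.2), the omitted part of the left side of (A.1) is at most
$$\frac{w^{\nu_0}}{\omega}\,J(Tw)\le KT^{-\nu_0}+o(1).$$
Letting $T\to\infty$ proves (A.1). ||
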